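# Polynomial Iteration Bounds at Fixed Accuracy for Column Generation Stabilized by Dual Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual inequalities are widely used to stabilize column generation (CG), but for cutting stock and bin packing the evidence for their benefit is experimental. We bound the number of iterations that CG with exact pricing needs to certify a relative accuracy $\varepsilon$. The bounds hold for all initial columns and all choices of optimal dual solutions, provided that no column is deleted.

For cutting stock with $m$ item lengths, fewer than $m^2$ static weighted subset inequalities limit CG to $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ iterations, whatever the demands and the roll length. In contrast, all unweighted subset inequalities together still admit runs of $2^{\Omega(m)}$ iterations at a fixed accuracy.

For bin packing with $m$ items and small fixed $\varepsilon$, the worst case is $2^{m^{\Theta(1)}}$ with constraint aggregation alone and $m^{\Theta(\log m)}$ with pair inequalities. It is polynomial with fewer than $m^2$ subset inequalities, where accuracy refers to the over-stabilized model.

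The exponents of both polynomial bounds are optimal up to factors polylogarithmic in $1/\varepsilon$. Our lower bounds use suitably chosen initial columns and basic dual solutions.

*Key words:* Column generation, dual inequalities, stabilization, iteration complexity

## 1. Introduction

Column generation (CG) in the form given by Gilmore and Gomory (1961) alternates between solving a *restricted master program* (RMP) and adding a column of minimum reduced cost. It is notorious for long sequences of iterations in which the dual prices jump while the objective value stalls.

Valério de Carvalho (2005) and Ben Amor *et al.* (2006) proposed to counter this by imposing known properties of optimal prices on the dual. For the *cutting stock problem* (CS) they used *subset inequalities* (SIs): an item costs at least as much as any set of items that can be cut from it. Gschwind and Irnich (2014) extended the approach in several directions. They allowed multiplicities in the set, which gives the *weighted subset inequalities* (WSIs). For the *bin packing problem* (BP), they proved that prices may be ordered like the weights. They also showed experimentally that *over-stabilization* with SIs pays off for BP, although SIs can lower its LP bound. Later work includes the smooth and flexible inequalities of Haghani *et al.* (2020) and the learned price orderings of You *et al.* (2026).

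The premise of this literature is that a smaller dual space leads to fewer iterations. To our knowledge, no worst-case result supports this premise for CS or BP. CG is the dual form of the cutting-plane method of Kelley (1960), which can need exponentially many steps (see Nesterov, 2004, Section 3.3). Klein and Young (2015) prove polynomial lower bounds for all Dantzig–Wolfe-type methods. The algorithms of Karmarkar and Karp (1982) and Plotkin *et al.* (1995) are polynomial in both $m$ and $1/\varepsilon$, but they do not price with optimal RMP duals. Our subject is the method that does, and the guarantees that dual inequalities alone can give it.

We consider unit-cost covering models. Let $A$ be a nonnegative integer matrix with $m\ge2$ nonzero rows, and let $b>0$. The stabilized pair of linear programs is

$$
(\tilde P)\quad \min\{\mathbf 1^\top\lambda: A\lambda+Ey\ge b,\ \lambda,y\ge0\},
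\qquad
(\tilde D)\quad \max\{b^\top\pi: A^\top\pi\le\mathbf 1,\ E^\top\pi\le0,\ \pi\ge0\}.
$$

The constraints $E^\top\pi\le0$ are the *dual inequalities* (DIs). Omitting them gives the original models $P$ and $D$, and the optimal values satisfy $z_{\tilde P}\le z_P$. DIs are *dual-optimal* (DOIs) if every optimum of $D$ satisfies them. They are *deep dual-optimal* (DDOIs) if some optimum does.

In CS and BP, item $i$ has weight $w_i\in(0,L]$, and the columns are the vectors $a$ with $w^\top a\le L$. In CS, the weights are distinct and $a$ is a nonnegative integer vector. In BP, $a$ is binary and $b=\mathbf 1$. A WSI has the form

$$
\pi_h\ge\sum_{i\ne h}t_i\pi_i,\qquad\text{where } t_i\in\mathbb Z_+\text{ and } \sum_{i\ne h}t_iw_i\le w_h .
$$

It is an SI if $t$ is binary and a *pair inequality* if $t$ is a unit vector.

| Problem | DIs | Lower bound | Upper bound |
|---|---|---|---|
| CS | none, or SIs | $2^{\Omega(m)}$ | $(1/\varepsilon)^{O(m)}$ |
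| CS | WSIs | $m^{\Omega(1/\varepsilon)}$ | $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ |
| BP | equal prices for equal weights | $2^{\Omega(\sqrt{m/\log m})}$ | $2^m$ |
| BP | pair inequalities | $m^{\Omega(\varepsilon^{-1}\log m)}$ | $m^{O(\varepsilon^{-1}\log m)}$ |
| BP | SIs | $m^{\Omega(1/\varepsilon)}$ | $m^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ |

Table 1: Iterations needed to solve $\tilde P$ within a factor $1+\varepsilon$. The worst case is taken over instances, initial columns, and optimal dual solutions. The lower bounds assume that $\varepsilon$ is small and $m$ exceeds a fixed power of $1/\varepsilon$.

Table 1 collects our main results. First, static DIs give CG a polynomial iteration bound for every fixed $\varepsilon$, for both CS and BP. At most $m(m-1)/2$ inequalities are needed, and they do not depend on $\varepsilon$. For CS they are DOIs, so the LP bound is unaffected.

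Second, the known classes of DIs differ greatly in strength. Allowing multiplicities turns an exponential worst case for CS into a polynomial one. For BP, over-stabilization with SIs improves on the pair DDOIs by a superpolynomial factor.

Third, ordering the prices helps beyond packing problems. At fixed accuracy, CG needs only quasi-polynomially many iterations for any binary covering model whose prices are ordered along a bounded number of chains.

Section 2 specifies the algorithm and gives a counting principle. Section 3 presents the upper bounds and Section 4 the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2. A Counting Principle for Stabilized Column Generation

Throughout, $0<\varepsilon\le1/2$, logarithms without a subscript are binary, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $a\in A$ for a column of $A$ and put $\mu(\pi)=\max_{a\in A}\pi^\top a$.

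**Definition 1.** (Run) A *run* starts with a feasible RMP that contains the columns of $E$ and some columns of $A$. Iteration $t$ takes any optimal dual solution $\pi^t$ of the current RMP, whose value we denote by $z_t$. If $\mu(\pi^t)\le1$, the run stops. Otherwise it adds a column $a^t$ attaining $\mu(\pi^t)$. Columns are never deleted. The iteration is *critical* if $\mu(\pi^t)>1+\varepsilon$.

If iteration $t$ is not critical, then $\pi^t/(1+\varepsilon)$ is feasible for $\tilde D$. As in the bound of Farley (1990), this certifies

$$
z_{\tilde P}\le z_t\le(1+\varepsilon)z_{\tilde P}.
$$

It therefore suffices to count the critical iterations. We use a quantitative, one-sided form of the compactness argument behind Kelley's convergence proof.

**Proposition 1.** *Let $Q\subset\mathbb R^m$ be finite. Suppose that for every $p\ge0$ with $E^\top p\le0$ and $\mu(p)=1$, and every $a\in A$ with $p^\top a=1$, some $q\in Q$ satisfies*

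$$
q\le p\qquad\text{and}\qquad (p-q)^\top a\le\varepsilon/2 .
$$

*Then every run has at most $|Q|$ critical iterations.*

We call $q$ a *minorant* and $(p-q)^\top a$ its *loss*. DIs are useful when they allow the minorants to be described with few bits.

**Remark 1.** Proposition 1 remains true if further columns or DIs are added during the run. Our bounds on critical iterations thus also cover multiple pricing, and dynamic separation on top of the stated static DIs.

Without DIs, a run for BP generates fewer than $2^m$ columns. For CS, $\mu(p)=1$ implies $p_i\le1/\lfloor L/w_i\rfloor\le2w_i/L$. Rounding each ratio $Lp_i/w_i$ down to a multiple of $\varepsilon/2$ then gives at most $(4/\varepsilon+1)^m$ minorants. These are the two exponential upper bounds in Table 1.

## 3. Upper Bounds for Classes of Dual Inequalities

### 3.1. Pair Inequalities

Suppose that the rows are partitioned into $k$ ordered lists, called *chains*. The *chain inequalities* require the prices to be monotone along every chain. The row replacement property of Gschwind and Irnich (2014, Proposition 4) supplies DDOIs of this kind. Eisenbrand *et al.* (2011) used the same parameter $k$, the Dilworth number of a replacement order, to bound integrality gaps.

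**Theorem 1.** *Let $A$ be binary and let its rows be partitioned into $k$ chains.*

*(a) With the chain inequalities, every run has at most $m^{O(k\varepsilon^{-1}\log(m/\varepsilon))}$ critical iterations.*

*(b) Suppose that $b=\mathbf 1$ and that the chain inequalities are DDOIs. One can add to them fewer than $m$ equations $\pi_h=\pi_i$, depending only on the chains and on $\varepsilon$, such that $z_{\tilde P}\ge(1-\varepsilon)z_P$ and every run has at most $(m/\varepsilon)^{O(k/\varepsilon)}$ critical iterations.*

**Remark 2.** Sorting the rows by an optimal dual solution gives a single chain whose inequalities are DDOIs. Every binary unit-cost covering model therefore has $m-1$ pair DDOIs that make the iteration count quasi-polynomial at fixed accuracy. This is an existence statement, since the order may be hard to find. It quantifies the value of a correct price ranking, which is the information that You *et al.* (2026) try to predict.

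### 3.2. Weighted Subset Inequalities

*Cutting Stock.* Let $w_1<\dots<w_m$. We need only the WSIs that cut an item into copies of one shorter item:

$$
\pi_h\ge\lfloor w_h/w_i\rfloor\,\pi_i\qquad(i<h).\tag{1}
$$

They are DOIs (Gschwind and Irnich, 2014, Theorem 1), so $z_{\tilde P}=z_P$.

**Theorem 2.** *For every CS instance stabilized by (1), every run has at most $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ critical iterations.*

The difficulty is that the lengths may span $\Omega(m)$ orders of magnitude, and an optimal pattern may draw on all of them. SIs allow the price per unit length to oscillate independently at well-separated scales. Under (1), a high unit price at one scale passes to all much longer items. A level set of the unit price is then described approximately by its shortest item and a narrow window of lengths above it.

### 3.3. Subset Inequalities and Over-Stabilization

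*Bin Packing.* Let $w_1\le\dots\le w_m$ and $R=w_m/w_1$. The *ranking inequalities* $\pi_1\le\dots\le\pi_m$ are DDOIs (Gschwind and Irnich, 2014, Theorem 2). We also use the SIs formed by consecutive items:

$$
\pi_h\ge\pi_u+\dots+\pi_v\qquad(u\le v<h,\quad w_u+\dots+w_v\le w_h).\tag{2}
$$

For each pair $(u,h)$, only the largest admissible $v$ is needed. This leaves at most $m(m-1)/2$ inequalities, which include the ranking inequalities.

**Theorem 3.** *For every BP instance and every run, the number of critical iterations is at most*

*(a) $m^{O(\varepsilon^{-1}\log\min\{2R,m\})}$ with the ranking inequalities, and*

*(b) $m^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ with the SIs (2).*

Binary patterns add two difficulties. A unit price passes to heavier items only if enough light items share it, and a few light items can have an arbitrarily high unit price. The proof separates the items at the threshold ratio of the fractional knapsack problem. The items clearly above this threshold have bounded total price, so their prices can be described by rank.

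**Remark 3.** SIs need not be DDOIs for BP, so part (b) concerns the over-stabilized value. This value remains a strong bound. Let $z_{CS}$ be the LP value of the same instance read as CS. An optimal CS dual solution satisfies (2), so $z_{CS}\le z_{\tilde P}\le z_P$. Hoberg and Rothvoss (2017) prove that $z_{CS}+O(\log(2+z_{CS}))$ bins suffice for an integer packing. Hence $z_P-z_{\tilde P}=O(\log(2+z_P))$.

## 4. Lower Bounds

The next theorem permits all inequalities of the respective class, however many there are. Its runs stay away from the optimum of the original model, so the delay is not caused by the stopping criterion.

**Theorem 4.** *There are constants $\varepsilon_0,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-C}$. In each case below there are an instance with at most $m$ rows, a set of $O(m)$ initial patterns, and a run with $z_t>(1+\varepsilon)z_P$ for all $t\le T$:*

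*(i) CS with all SIs, or without DIs: $T=2^{\Omega(m)}$.*

*(ii) CS with all WSIs: $T=m^{\Omega(1/\varepsilon)}$.*

*(iii) BP with $\pi_h=\pi_i$ whenever $w_h=w_i$: $T=2^{\Omega(\sqrt{m/\log m})}$.*

*(iv) BP with all pair inequalities and weight ratio at most $R$, for any given $R\in[2,m]$: $T=m^{\Omega(\varepsilon^{-1}\log R)}$.*

*(v) BP with all SIs: $T=m^{\Omega(1/\varepsilon)}$.*

*The instances have encoding length polynomial in $m$. In each of the first $T$ iterations, $\pi^t$ is a vertex of the dual RMP, and the optimal pricing solution is unique up to exchanging identical items.*

The general plan comes from the classical example for Kelley's method (Nesterov, 2004): the optimal face contains many distant points, and each cut removes only one of them. Here the cuts must be knapsack solutions and the points must satisfy the DIs. We index the points by an error-correcting code and use prime denominators to make the intended pattern the only pricing optimum.

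By Theorems 3(a) and 4(iv), the exponent for pair inequalities is $\Theta(\varepsilon^{-1}\log R)$ for $2\le R\le m$. Adding SIs removes the dependence on $R$. This agrees qualitatively with Gschwind and Irnich (2014, Figure 2), who observed that the gain from SIs increases with the same ratio.

**Remark 4.** Theorem 2 does not extend to vector packing. Give item $i$ of the instance in (i) a second weight proportional to $L-w_i$, with a second capacity that never binds. No item now fits into another, so no nontrivial WSI exists. The exponential run remains valid.

## 5. Conclusions

At any fixed accuracy, quadratically many static exchange inequalities give CG a polynomial iteration bound for CS, and for the over-stabilized model of BP. No stability center, penalty, or change of the pricing rule is required. The choice of inequalities is decisive: in the worst case, SIs do not suffice for CS and pair inequalities do not suffice for BP. Theorem 4(ii) also rules out a bound polynomial in both $m$ and $1/\varepsilon$, even with all WSIs.

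Two questions remain open. Our polynomial bounds require (1) or (2) to be present from the start, and we do not know whether purely dynamic separation gives the same guarantee. Our lower bounds choose the initial columns and the dual vertices. They do not decide whether the separations persist under a prescribed starting heuristic and a fixed tie-breaking rule.

## Appendix

## A. Proofs of the Upper Bounds

**Proof of Proposition 1:**
Assign to each critical iteration $t$ a minorant for $p=\pi^t/\mu(\pi^t)$ and $a=a^t$. Suppose that iterations $s<t$ receive the same $q$. The column $a^s\ge0$ belongs to the RMP in iteration $t$, so

$$
1\ge(\pi^t)^\top a^s\ge\mu(\pi^t)\,q^\top a^s>(1+\varepsilon)(1-\varepsilon/2)\ge1 .
$$

This contradiction shows that the assignment is injective. □

In the rest of this section, $p$ and $a$ are as in Proposition 1, and $\delta\le1/8$ is a positive parameter. We write $p(X)=\sum_{i\in X}p_i$ and $x^+=\max\{x,0\}$.

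We round prices in the manner of knapsack approximation schemes (Ibarra and Kim, 1975). Let $G$ consist of $0$ and the powers $(1-\delta)^j$, $j\in\mathbb Z_+$, that are at least $(1-\delta)\delta/m$. Let $[x]$ denote the largest element of $G$ not exceeding $x$. Then $|G|=O(\delta^{-1}\log(m/\delta))$, and $[x]\ge(1-\delta)x$ for $x\in[\delta/m,1]$.

The first lemma is a form of the histogram approximation of Birgé (1987).

**Lemma 1.** *Let $v_1\ge\dots\ge v_r$ lie in $[0,1]$, where $r\le m$. Group the ranks $\ell$ into blocks of equal $\lceil\log_{1+\delta}\ell\rceil$. Replacing each entry by the minimum of its block retains at least a fraction $1-2\delta$ of the sum. There are at most $(m/\delta)^{O(1/\delta)}$ nonincreasing $G$-valued sequences that are constant on the blocks.*

**Proof of Lemma 1:**
The sequence $v$ is a nonnegative combination of indicator vectors of prefixes. The replacement is linear on nonincreasing sequences, so it suffices to consider the prefix $\{1,\dots,s\}$.

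All ranks in the block of $\ell$ are less than $(1+\delta)\ell$. Hence every $\ell\le(s+1)/(1+\delta)$ keeps the value one. There are at least $(s-\delta)/(1+\delta)\ge(1-2\delta)s$ such ranks.

The number of blocks is $K=O(\delta^{-1}\log m)$. The number of nonincreasing $G$-valued sequences of length $K$ is at most $2^{K+|G|}$. □

**Proof of Theorem 1:**
Put $\delta=\varepsilon/4$ and $q_i=[p_i]$. Note that $p_i\le1$, because no row of $A$ is zero. The entries below $\delta/m$ contribute at most $\delta$ to the loss, and so do the remaining entries. The loss is therefore at most $\varepsilon/2$.

(a) On one chain, $q$ is determined by how often each value of $G$ occurs. Hence there are at most $(m+1)^{k|G|}$ minorants.

(b) Rank each chain starting from its most expensive end, and require equal prices within each block of Lemma 1. Take an optimum of $D$ that satisfies the chain inequalities and replace its entries by the block minima. The result is feasible for $\tilde D$ and has value at least $(1-2\delta)z_P$. The minorants are now constant on the blocks, so Lemma 1 bounds their number by $(m/\delta)^{O(k/\delta)}$. □

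The next two theorems share the following construction. An *interval* is a set of consecutive items in the order of the weights. Given an interval and a number $\beta\in(0,1/4]$, split the interval into *cells* of equal $\lfloor\log_{1+\beta}w_i\rfloor$.

Fix a unit price $\alpha\ge0$. If a cell contains an item with $p_i\ge\alpha w_i$, its *segment* runs from the first such item $u$ to the end of the cell. Since $p$ is nondecreasing, every item $i$ of the segment satisfies

$$
p_i\ge\alpha w_u\ge\alpha w_i/(1+\beta)\ge(1-\beta)\alpha w_i .\tag{3}
$$

We use the levels $\beta_j=2^j\delta$ for $j=0,\dots,J$, where $1/8<\beta_J\le1/4$. They satisfy $\sum_j\beta_j^{-1}\le2/\delta$ and $J+2\le\log(1/\delta)$.

**Proof of Theorem 2:**
Scale $L$ to $1$ and put $\delta=\varepsilon/42$. Recall that $p_i\le2w_i$, and note that (1) makes $p$ nondecreasing. Call an item *small* if $w_i\le\delta$ and *large* otherwise.

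The pattern $a$ contains at most $1/\delta$ large items. For these, let $q_i$ be $p_i$ rounded down to a multiple of $\delta w_i$. Put $q_i=0$ for the other large items. If there are no small items, this completes the definition of $q$.

Otherwise, let $\rho\le2$ be the largest ratio $p_i/w_i$ of a small item, and put $d_i=\rho w_i-p_i\ge0$ for small $i$. Let $V$ be the total length of the small items in $a$. Filling this length with copies of a small item of ratio $\rho$ earns at least $\rho(V-\delta)$. Since $a$ is optimal,

$$
\sum_{i\text{ small}}a_id_i\le\rho\delta\le2\delta .\tag{4}
$$

*Level sets.* Fix $j$, and put $\beta=\beta_j$ and $\alpha=(1-\beta)\rho$. Let $X_j$ be the set of small items with $p_i\ge\alpha w_i$, and let $u$ be its shortest item. For $w_h\ge w_u/\beta$, inequality (1) gives

$$
p_h\ge\lfloor w_h/w_u\rfloor\,\alpha w_u\ge\alpha(w_h-w_u)\ge(1-\beta)\alpha w_h .
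$$

Form the cells and segments of the small items. Let $Y_j$ consist of the small items with $w_h\ge w_u/\beta$ and of all segments that contain an item shorter than $w_u/\beta$. No segment starts before $u$, so $Y_j$ is a union of $O(\beta^{-1}\log(1/\beta))$ intervals. It contains $X_j$. By (3) and the last display, $p_i\ge(1-2\beta_j)\rho w_i$ on $Y_j$.

*The minorant.* Let $\hat\rho$ be $\rho$ rounded down to a multiple of $\delta$. For a small item $i$, let $q_i$ be the largest value $(1-2\beta_j)\hat\rho w_i$ with $i\in Y_j$, or zero if there is no such $j$. Then $q\le p$.

If $j$ is the first level with $i\in X_j$, then $p_i-q_i\le\delta w_i+2\beta_j\rho w_i$. For $j=0$ this is at most $5\delta w_i$. For $j\ge1$ we have $d_i>\beta_{j-1}\rho w_i$, so it is at most $\delta w_i+4d_i$. If $i$ lies in no $X_j$, then $p_i\le\rho w_i\le8d_i$. Hence $p_i-q_i\le5\delta w_i+8d_i$ for every small item.

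For the large items of $a$ we have $p_i-q_i\le\delta w_i$. By (4), the total loss is at most $5\delta+16\delta=\varepsilon/2$.

*Counting.* The minorant is determined by $O(\delta^{-1}\log(1/\delta))$ interval endpoints, at most $1/\delta$ large items, and at most $1+1/\delta$ integers in $[0,2/\delta]$. There are $m^{O(\delta^{-1}\log(1/\delta))}$ possibilities, and Proposition 1 applies. □

For BP, define

$$
M=\{i:\delta/m\le p_i\le\delta\},\qquad X(\alpha)=\{i\in M:p_i\ge\alpha w_i\}.
$$

The set $M$ is an interval because $p$ is nondecreasing.

**Lemma 2.** *Let $m\ge1/\delta$ and $\delta\le\beta\le1/4$. For every $\alpha\ge0$ there is a set $Y\subseteq M$ with $p_i\ge(1-2\beta)\alpha w_i$ on $Y$ and with the following property.*

*(a) Under the ranking inequalities, $X(\alpha)\subseteq Y$, and $Y$ is described by $O(\beta^{-1}\log(2R)\log m)$ bits.*

*(b) Under (2), $p(X(\alpha)\setminus Y)\le\delta$, and $Y$ is described by $O(\beta^{-1}\log(1/\delta)\log m)$ bits.*

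*The descriptions can be decoded without knowing $p$ or $\alpha$.*

**Proof of Lemma 2:**
(a) Take the union of all segments of $M$. There are $O(\beta^{-1}\log(2R))$ of them, and (3) applies.

(b) Consider the intervals

$$
M_0=\{i\in M:\alpha w_i\le\delta/m\},\qquad M_1=\{i\in M:\delta/m<\alpha w_i\le\delta\}.
$$

Then $M_0\subseteq X(\alpha)\subseteq M_0\cup M_1$. The interval $M_1$ has at most $\Gamma=\lceil\log_{1+\beta}m\rceil+1$ cells. From now on, segments are those of $M_1$.

Let $B$ be a segment with largest weight $w_B$, and let $w_h\ge w_B/\beta$. The longest initial part of $B$ that fits into $w_h$ is either all of $B$ or has weight at least $(1-\beta)w_h$. By (2) and (3),

$$
p_h\ge\min\{p(B),\,(1-2\beta)\alpha w_h\}.\tag{5}
$$

For $\sigma\in\{\delta/\Gamma,\delta\}$, let $B_\sigma$ be the first segment of total price at least $\sigma$, if one exists. Let $Y$ be the union of $M_0$ and the following sets:

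1. For each existing $B_\sigma$: this segment and all later segments that contain a weight below $w_{B_\sigma}/\beta$.
2. For each existing $B_\sigma$: the interval $\{h\in M_1: w_h\ge w_{B_\sigma}/\beta,\ \alpha w_h\le\sigma\}$.
3. Every segment of total price less than $\delta$ that contains an item with $\alpha w_i>\delta/\Gamma$.

The price bound on $Y$ follows from (3) and (5).

Suppose that $i\in X(\alpha)\setminus Y$, and let $B$ be its segment. Since $\alpha w_i\le\delta$, rules 1 and 2 show that $B_\delta$ does not exist or comes after $B$. Thus $p(B)<\delta$, and rule 3 gives $\alpha w_i\le\delta/\Gamma$. The same argument with $\sigma=\delta/\Gamma$ now gives $p(B)<\delta/\Gamma$. There are at most $\Gamma$ segments, so $p(X(\alpha)\setminus Y)\le\delta$.

To describe $Y$, record $M_0$, $M_1$, and the $O(\beta^{-1}\log(1/\beta))$ intervals from rules 1 and 2. The segments from rule 3 lie in the last $O(\beta^{-1}\log\Gamma)$ cells of $M_1$. By (3), each of their items has price at least $\delta/(2\Gamma)$, so each has fewer than $2\Gamma$ items. A segment is determined by its cell and its cardinality. These segments therefore take $O(\beta^{-1}\log^2\Gamma)$ bits. Finally, $\Gamma=O(\delta^{-1}\log m)$ and $m\ge1/\delta$ imply $\log^2\Gamma=O(\log(1/\delta)\log m)$. □

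**Proof of Theorem 3:**
In (a), put $\delta=\varepsilon/72$. In (b), choose $\delta=\Theta(\varepsilon/\log(1/\varepsilon))$ with $(36+\log(1/\delta))\delta\le\varepsilon/2$. If $m<1/\delta$, the trivial bound $2^m$ proves the claim. So let $m\ge1/\delta$.

*The threshold ratio.* Let $F$ be the item set of $a$, and let $V$ be the weight of $F\cap M$. Since $a$ is optimal, $F\cap M$ solves the binary knapsack problem on $M$ with capacity $V$. A basic solution of its LP relaxation has at most one fractional item. The LP value is therefore at most $p(F\cap M)+\delta$.

By duality, this value equals the minimum over $\rho\ge0$ of

$$
\rho V+\sum_{i\in M}(p_i-\rho w_i)^+ .
$$

The function is convex and piecewise linear. We can choose a minimizer $\rho$ that is zero or equals $p_u/w_u$ for some $u\in M$. Put $d_i=(\rho w_i-p_i)^+$. Then $\rho V\le2$, and subtracting $p(F\cap M)$ gives

$$
\sum_{i\in F\cap M}d_i+\sum_{i\in M\setminus F}(p_i-\rho w_i)^+\le\delta .\tag{6}
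$$

Put $\hat\rho=0$ or $\hat\rho=[p_u]/w_u$, respectively. In both cases $(1-\delta)\rho\le\hat\rho\le\rho$.

*Level sets.* Apply Lemma 2 to $X_*=X((1+6\delta)\rho)$ with $\beta=\delta$, and call the resulting set $Y_*$. On $Y_*$ we have

$$
p_i\ge(1-2\delta)(1+6\delta)\rho w_i\ge(1+2\delta)\rho w_i ,
$$

so $p_i-\rho w_i\ge\delta p_i$. By (6), $p(Y_*\setminus F)\le1$. Hence $p(Y_*)\le2$.

For $j=0,\dots,J$, apply Lemma 2 to $X_j=X((1-\beta_j)\rho)$ with $\beta=\beta_j$. The resulting set $Y_j$ satisfies $p_i\ge(1-3\beta_j)\rho w_i$.

*The minorant.* Rank the items of $Y_*$ by decreasing index and form the blocks of Lemma 1. Let $q_i$ be the largest applicable value in the following list, or zero if none applies:

- $[p_i]$, if $i\in F$ and $p_i>\delta$;
- $[v]$, where $v$ is the minimum price in the block of $i$, if $i\in Y_*$;
- $(1-3\beta_j)\hat\rho w_i$, if $i\in Y_j$.

Then $q\le p$.

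*The loss.* Items of price below $\delta/m$ lose at most $\delta$ in total, and so do the items of $F$ with price above $\delta$. By Lemma 1, the items of $Y_*$ lose at most $3\delta\,p(Y_*)\le6\delta$.

Call an item *exceptional* if it lies in $X_*\setminus Y_*$ or in some $X_j\setminus Y_j$. There are no exceptional items in case (a). In case (b), their total price is at most $(J+2)\delta\le\delta\log(1/\delta)$.

Every remaining item $i\in F$ lies in $M\setminus X_*$, so $p_i<(1+6\delta)\rho w_i$. There are three possibilities:

- If $i\in X_0$, then $p_i-q_i\le10\delta\rho w_i$.
- If $j\ge1$ is the first level with $i\in X_j$, then $p_i-q_i\le(3\beta_j+\delta)\rho w_i\le8\beta_{j-1}\rho w_i\le8d_i$.
- If $i$ lies in no $X_j$, then $p_i\le\rho w_i\le8d_i$.

By (6) and $\rho V\le2$, these items lose at most $28\delta$. The total loss is at most $36\delta$ plus the price of the exceptional items, and thus at most $\varepsilon/2$.

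*Counting.* Fewer than $1/\delta$ items of $F$ have price above $\delta$. These items with their rounded prices, the number $\hat\rho$, and the block values on $Y_*$ take $O(\delta^{-1}\log m)$ bits. Since $\sum_j\beta_j^{-1}\le2/\delta$, the sets $Y_*,Y_0,\dots,Y_J$ take $O(\delta^{-1}\log(2R)\log m)$ bits in case (a) and $O(\delta^{-1}\log(1/\delta)\log m)$ bits in case (b).

Proposition 1 now gives (b), as well as the bound $m^{O(\varepsilon^{-1}\log(2R))}$ in (a). The bound $m^{O(\varepsilon^{-1}\log m)}$ in (a) is Theorem 1(a) with $k=1$. □

## B. Proof of the Lower Bounds

**Proof of Theorem 4:**
We give one construction and then choose its parameters for each case.

*Parameters.* Take integers $H\ge200$ and $r\ge2$, and an even integer $N\ge200$. Put $\eta=1/H$; we will always have $\eta\ge5\varepsilon$. For $g=1,\dots,N$, take distinct primes $k_g\ge NH$ and positive integers $f_g$. Define

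$$
s_g=\frac1{100k_g},\qquad s'_g=\frac{1+\eta/4}{100Hf_g},\qquad c_g=(99H+25)f_g,\qquad u_g=\Big\lceil\frac{1+\eta}{Ns_g}\Big\rceil .
$$

The $2N$ numbers $s_g,s'_g$ are the *base weights*, and they will be distinct. All are less than $\eta/10$. Moreover $u_g<k_g$, and $L_0=\sum_gu_gs_g$ lies in $[1+\eta,1+2\eta]$.

*The instance.* For each $g$ and $i=1,\dots,r$ there are two item types:

| Type | Base weight | Weight | Demand |
|---|---|---|---|
| $(g,i)$ | $s_g$ | $s_g+\tau i/u_g$ | $100Hk_g$ |
| $(g,i)'$ | $s'_g$ | $s'_g+\tau(r-i)$ | $100Hc_g$ |

The capacity is $L=L_0+\tau N(r+1)/2$. For BP, each unit of demand is a separate item. Choose $\tau>0$ so small that:

- no multiset of items has total base weight in $(L_0,L]$;
- items with different base weights are ordered like their base weights;
- weights with the same base differ by less than the smallest weight;
- the strict upper estimates for base weights in this proof also hold for the weights.

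A rational $\tau$ of polynomial encoding length suffices.

*The initial RMP.* For each $(g,i)$, take three patterns. The *mixed* pattern has $k_g$ copies of $(g,i)$ and $c_g$ copies of $(g,i)'$. The two *pure* patterns have $100k_g$ copies of $(g,i)$ and $100Hf_g$ copies of $(g,i)'$, respectively. The base weights of the three patterns are

$$
0.01+(1+\eta/4)(0.99+\eta/4),\qquad 1,\qquad 1+\eta/4 .
$$

All are less than $1+5\eta/8$, so the patterns are feasible.

Using each mixed pattern $100H$ times meets the demands exactly, at cost $z_0=100HNr$. For BP, the initial RMP contains all bins of such a packing and one bin for each pure pattern.

The total weight of the demand is at most $(1+5\eta/8)z_0$. Next-fit packing loads every bin but the last to at least $L-\eta/8\ge1+7\eta/8$. Hence

$$
z_P\le\frac{1+5\eta/8}{1+7\eta/8}\,z_0+1\le(1-\eta/5)z_0 ,
$$

and therefore $z_0>(1+\varepsilon)z_P$.

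*The code.* By the Gilbert–Varshamov argument, there are at least $r^{N/30}$ words of length $d=N/2$ over $\{1,\dots,r\}$ with pairwise Hamming distance at least $d/5$. Indeed, a ball of radius $d/5$ contains at most $2^{0.73d}r^{d/5}\le r^{0.93d}$ words, so greedy selection finds at least $r^{0.07d}$.

Extend each word $\theta$ by $\theta_{g+d}=r+1-\theta_g$. Then $\sum_g\theta_g=N(r+1)/2$. For distinct codewords $\theta$ and $\vartheta$, the inequality $\theta_g<\vartheta_g$ holds for at least $N/10$ indices $g$.

*Prices and columns.* For a codeword $\theta$, define $\pi(\theta)$ as follows:

| | Price of $(g,i)$ | Price of $(g,i)'$ |
|---|---|---|
| $i\ge\theta_g$ | $s_g$ | $0.99/c_g$ |
| $i<\theta_g$ | $(1-25\eta)s_g$ | $1/(100Hf_g)$ |

Every price lies between $1-25\eta$ times the base weight and the base weight. It equals the base weight only for the types $(g,i)$ with $i\ge\theta_g$. Among types with a common base weight, the prices are nondecreasing in the weight.

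Each mixed pattern has price exactly one, so $b^\top\pi(\theta)=z_0$. For each $(g,i)$, one pure pattern has price one and the other has a smaller price. The two tight patterns determine both prices. For BP we use here that the DIs force identical items to have equal prices. Thus $\pi(\theta)$ is an optimal vertex of the dual of every RMP that contains the initial columns and for which it is dual feasible.

Let $a(\theta)$ consist of $u_g$ copies of $(g,\theta_g)$ for every $g$. Its weight is exactly $L$, and its price under $\pi(\theta)$ is $L_0>1$.

*The column $a(\theta)$ is the unique pricing optimum.* Every feasible pattern has base weight at most $L_0$, and hence price at most $L_0$. A pattern attaining this price uses only types $(g,i)$ with $i\ge\theta_g$, and its base weight is exactly $L_0$.

Let $n_g$ be its number of items of base weight $s_g$. Then $\sum_g(n_g-u_g)/k_g=0$. The $k_g$ are distinct primes, so $k_g$ divides $n_g-u_g$. Since $n_g-u_g>-k_g$, every term of the sum is nonnegative. Thus $n_g=u_g$ for all $g$.

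The weight of the pattern is now at least $L_0+\tau\sum_g\theta_g=L$. Equality holds only if every item has $i=\theta_g$, which means that the pattern is $a(\theta)$.

*The run.* For distinct codewords $\theta$ and $\vartheta$, the bound $u_gs_g\ge1/N$ gives

$$
\pi(\vartheta)^\top a(\theta)\le L_0-\frac N{10}\cdot\frac{25\eta}{N}\le1-\eta/2 .
$$

Suppose that all vectors $\pi(\theta)$ satisfy the DIs. Then a run can visit them in any order, because each remains feasible until its own column is generated. This gives $T\ge r^{N/30}$ iterations with $z_t=z_0$. It remains to choose the parameters and check the DIs.

*Case (iii).* Take $H=200$, $r=2$, and $f_g=g$. Let the $k_g$ be the first $N$ primes above $NH$. The equation $s_g=s'_{g'}$ would mean $4H^2f_{g'}=(4H+1)k_g$, which fails by parity. Different types therefore have different weights, and the DIs hold. Since $k_g=O(N\log N)$, there are $O(N^2\log N)$ items. We can thus take $N=\Omega(\sqrt{m/\log m})$.

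*Spacing for the other cases.* Given $\gamma\ge1+30\eta$, put $x_\ell=C_0NH^3\gamma^\ell$ for a large constant $C_0$. Choose $k_g$ and $f_g$ such that

$$
1/s_g\in[x_g,(1+\eta)x_g],\qquad 1/s'_g\in[x_{N+g},(1+\eta)x_{N+g}].
$$

The prime exists because $[x,x+x^{2/3}]$ contains a prime for all large $x$ (Ingham, 1937), and $x^{2/3}\le\eta x$ for $x\ge H^3$. The integer exists because the possible values of $1/s'_g$ are at most $100H$ apart.

Any two base weights now differ by a factor of at least $\gamma/(1+\eta)$. For $\eta\le1/200$, this factor is at least $1/(1-25\eta)$. Consequently, every $\pi(\theta)$ satisfies all pair inequalities.

*Case (i).* Take $H=200$, $r=2$, and $\gamma=5$. Let $N$ be the largest even integer with $4N\le m$. The base weights differ by factors of at least four.

Consider an SI for an item $h$ of base weight $s$. If its right-hand side contains the other type of base weight $s$, nothing else fits, and the SI is a pair inequality. Otherwise its right-hand side is at most

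$$
2s\,(1/4+1/16+\cdots)=2s/3\le(1-25\eta)s\le\pi_h .
$$

Thus all SIs hold, and $T=2^{\Omega(m)}$. The same run is valid without DIs.

*Cases (ii), (iv), and (v).* In (ii) and (v), put $R=2$. In (iv), replace $R$ by $\min\{R,m^{1/4}\}$, which changes $\log R$ by a factor of at most four. Take

$$
H=\lfloor1/(5\varepsilon)\rfloor,\qquad \gamma=1+30\eta,\qquad r=\lfloor\sqrt m\rfloor .
$$

Let $N$ be the largest even integer not exceeding $(H\log R)/100$. For small $\varepsilon_0$ we have $H,N\ge200$. The ratio of the largest to the smallest base weight is at most

$$
(1+\eta)e^{60\eta N}\le(1+\eta)R^{0.87}<R .
$$

For $R=2$, no two items fit together into another item. Every nontrivial WSI is then a pair inequality, so the required DIs hold in all three cases.

The CS instance has $2Nr$ rows. The BP instance has $O(rH^4N^2R)=O(m^{3/4}H^6\log^2m)$ rows. Both numbers are at most $m$ when $m\ge\varepsilon^{-C}$ and $C$ is large. Finally,

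$$
T\ge r^{N/30}=m^{\Omega(\varepsilon^{-1}\log R)} .\qquad\square
$$
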